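# Square-Root Cover Traffic Is Optimal for One-Pass Private Messaging at Linear Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Vuvuzela hides who talks to whom by passing requests once through a chain of servers, which shuffle them and add fake ones. Protecting k rounds takes about √k fake requests per round. This figure comes from two mailbox counters, so one might hope to lower it by replacing the mailboxes. Clients could split their requests into shares, and the last server could combine or encode messages.

We show that at linear cost this cannot help. Consider any one-pass protocol whose stateless clients send O(1) writes and reads, download O(1) times the message length, and succeed with probability 0.9 despite any n unrelated requests. The last server may compute any function, and the noise may be correlated across rounds. Suppose the shuffled requests are (ε, δ)-differentially private against a computationally unbounded adversary who can block requests, where ε ≤ 1 and e^(−k) ≤ δ ≤ ε³/2000. Then the cover traffic per round is Ω(min{σ, n}), where σ = √(k ln(1/δ))/ε. For σ = O(n) and δ ≥ e^(−√k), plain mailboxes with bounded noise match this up to a constant factor.

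## 1 Introduction

People who depend on a private messaging system need it to stay private for years. In Vuvuzela, the system of van den Hooff et al. [16], a longer lifetime is bought with more cover traffic. Write

$$\sigma=\frac{\sqrt{k\ln(1/\delta)}}{\varepsilon}.$$

The analysis in [16] gives (ε, δ)-differential privacy for k rounds with O(σ log(k/δ)) fake requests per server per round.

Later work sharpened this accounting [12] and studied better noise distributions for counts [3, 4, 6]. That work takes the observable counters as given. Yet the counters result from a design decision, namely that the last server pairs up requests naming the same mailbox. Vuvuzela's own method is to remove observable variables first and add noise second. This suggests a question: *with the same chain of servers, could another way of storing and fetching messages remove the last counter too?*

This paper shows that, for statistically private protocols with stateless clients, the answer is no as long as the protocol has linear cost and tolerates misbehaving clients. The proof has two main steps.

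First, we show that delivering messages forces a leak when the noise is light. If conversations looked too much like idleness, one small set of reads would pass for the partners of many independent groups of writers at once. The replies to those reads would then carry more information than fits in them.

Second, we show that an adversary can make heavy noise light. She discards most of what she sees, and compensates for the damage to her targets' requests by blocking some of those requests on purpose.

A minimax argument and a betting strategy then accumulate the leak over k rounds. In the model of §2, the contributions are:

- A lower bound on cover traffic for any request format, any last server, and any correlation of the noise over time (Theorem 3).
- The optimal order of cover traffic at linear cost, Θ(σ), in the parameter range above. Vuvuzela is within a factor O(log(k/δ)) of it.
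- The point at which the square-root law ends. If clients may use n^{o(1)} requests and download overhead, and also log(k/δ) = n^{o(1)}, the optimum is min{σ, n} up to factors n^{o(1)}.

The lower bound is the main result. The matching protocols adapt known constructions.

## 2 Motivation and Goals

### 2.1 Motivation

For plain mailboxes, it is easy to see why √k should be needed. A conversation changes the number of paired mailboxes by one, and N fake requests can change it by at most N. After roughly N² rounds the difference shows.

This reasoning fails once a conversation consists of q shares. Shares from unrelated users may form spurious conversations, and the number of q-tuples that look like a conversation can be as large as N^q. Counting them suggests a bound of only N ≥ k^{1/(2q)}. Moreover, §3.3 gives a coded protocol that does beat √k, at superlinear cost. A general lower bound must therefore use the protocol's efficiency.

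### 2.2 Protocols and security goals

There are two disjoint finite sets of requests, *writes* and *reads*, with no limit on request length. A *batch* is a multiset of requests, and + denotes multiset union.

When Alice sends Bob a message m ∈ {0,1}^ℓ, they use a key κ drawn afresh each round from a fixed finite distribution. The key includes all their random choices.

1. Alice submits a list A(κ, m) of u writes, and Bob submits a list B(κ) of t reads.
2. The last server receives a batch X. It answers each read r with an ℓ′-bit string F(X, r), for an arbitrary function F.
3. Bob computes his output from κ and his t replies.

A conversation does this in both directions. An idle user submits u writes and t reads from a fixed distribution, independently of other users and other rounds. Put q = u + t, and let ρ = max{1, tℓ′/ℓ} be the download overhead.

**Definition 1.** *A protocol* tolerates n requests *if, for every fixed batch Z of size at most n, Bob outputs m from the batch A(κ, m) + B(κ) + Z with probability at least 0.9. The probability is over κ and a uniform m.*

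This is a weak form of Vuvuzela's resilience to misbehaving clients. A system with n users needs it if the other users may send anything. Vuvuzela satisfies it because Z is unlikely to touch a random mailbox.

Two inputs are *adjacent* if they differ only in whether one pair of honest users converse or stay idle, in any of the k rounds.

**Definition 2.** *A protocol is* (ε, δ)-private for k rounds *if, for every adversary, all adjacent inputs x and y, and every event E in her view, Pr_x[E] ≤ e^ε Pr_y[E] + δ.*

### 2.3 Threat model

As in [16], one server is honest, the last server is corrupt, and onion encryption is treated as ideal. The adversary may block any request by its position in its sender's list, without seeing its contents. In round τ, the honest server forwards the remaining requests together with a noise batch Z_τ. The adversary sees the resulting batch and has unlimited computing power.

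The sequence Z_1, …, Z_k may have any joint distribution that is independent of the clients' and the adversary's choices. Letting it depend on the number of incoming requests would not help, since she can replace blocked requests with her own and subtract them afterwards.

The *cover traffic* is at most N, an integer N ≥ 1, if (1/k) Σ_τ E|Z_τ| ≤ N. *Linear cost* means that u, t, ρ = O(1) and N = O(n).

## 3 Conversation Protocols

### 3.1 Overview

We describe two protocols against which to measure the lower bound. The first is Vuvuzela with each exchange split into a write and a read; §4.5 returns to the combined exchange. The second encodes the mailbox table.

### 3.2 Plain mailboxes

The key is a random address a and a one-time pad. Alice writes a together with the padded message, and Bob reads a. Idle users choose fresh addresses and random payloads. Thus u = t = ρ = 1, and any address space of size at least 10n tolerates n requests.

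We use a theorem of Dagan and Kur [4], in a narrower range than theirs. For large Q, ε ≤ 1 and e^{−√Q} ≤ δ ≤ 1/2, there is a noise distribution on an interval [−R, R], with R = O(√(Q log(1/δ))/ε), such that adding independent samples to Q adaptively chosen queries of sensitivity O(1) is (ε, δ)-differentially private.

**Proposition 1.** *For large k, ε ≤ 1 and e^{−√k} ≤ δ ≤ 1/2, plain mailboxes with a large enough address space are (ε, δ)-private for k rounds with cover traffic O(σ).*

*Proof.* Reveal all other users' requests to the adversary. Barring accidental address collisions, the rest of a batch can be simulated from three counters: lone writes, lone reads, and matched pairs. Adjacent inputs change each counter by at most 2.

Apply the cited theorem with Q = 3k and δ/2. For each counter, draw a sample ξ and add ⌈R + ξ⌉ fake items of that kind. Shifting and rounding are post-processing. Finally, take the address space so large that accidental collisions have total probability at most δ/8. They add at most (1 + e)δ/8 ≤ δ/2 to the privacy parameter. □

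### 3.3 Coded mailboxes

This protocol hides Reed–Muller queries among random ones, an idea due to Ishai et al. [8] and developed further in [7].

Choose integers v, d ≥ 1. Put g = ⌈(10n)^{1/v}⌉ and t = dv(g − 1) + 1, and take a field 𝔽 with t < |𝔽| ≤ 2t. The addresses form a grid of side g in 𝔽^v, and padded messages are vectors over 𝔽.

Alice writes to a random address a. The last server keeps one payload per address, using zero where there is none. It interpolates these values by a polynomial P of degree less than g in each variable.

Bob picks a random curve γ: 𝔽 → 𝔽^v of degree at most d with γ(0) = a. For fixed distinct nonzero α_1, …, α_t, he sends the reads (j, γ(α_j)) and receives P(γ(α_j)). Since P∘γ has degree less than t, he recovers P(a). Idle users do the same with independent addresses. The honest server adds an independent Poisson(t) number of copies of every possible read.

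**Proposition 2.** *If log(k/δ) = n^{o(1)}, then for suitable v and d this protocol tolerates n requests and is (0, δ)-private for k rounds. It has u = 1, t, ρ = n^{o(1)}, and cover traffic n^{1+o(1)}.*

*Proof.* See Appendix B. □

## 4 Analysis

We now fix any protocol from §2 that tolerates n requests. We treat one round with light noise, then one round with heavy noise, then many rounds. Put

$$\lambda=\left\lceil\frac{\log_2(2t)}{\ell}\right\rceil,\qquad n_0=\left\lfloor\frac{n}{606\,\lambda\,(t+u\rho)}\right\rfloor,$$

and assume n_0 ≥ 1. For realistic message lengths, λ = 1.

### 4.1 One round with light noise

Give each request r a variable x_r. A batch is then a monomial, and a distribution on batches is a polynomial. Adding independent batches multiplies their polynomials. Let ‖·‖ be the sum of the absolute values of the coefficients. This norm is submultiplicative, and the total variation distance between two distributions is half the norm of their difference.

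Suppose the adversary lets through only Alice's writes and Bob's reads. Let T be their joint distribution when Alice sends Bob a uniform message, and I their distribution when both are idle. Set Δ = T − I. For S ⊆ {1, …, q}, define T_S, I_S and Δ_S by keeping only the requests at positions in S. Under a noise distribution ζ, the quantity ‖ζΔ_S‖ measures what one round reveals.

**Theorem 1.** *Let K be an integer with 1 ≤ K ≤ n_0. Every distribution ζ on batches of size at most K satisfies*

$$\|\zeta\Delta\|>\frac{1}{1000\,\lambda K}.$$

*Proof.* See Appendix A. □

### 4.2 One round with heavy noise

Even at linear cost, the noise may exceed n_0 by a large constant factor. Here the ability to block individual requests matters.

**Theorem 2.** *Let H ≥ 1 be an integer. Every distribution ζ on batches of size at most H satisfies*

$$\max_S\|\zeta\Delta_S\|\ \ge\ \eta(H):=\frac{1}{8000\,\lambda H}\,\min\Big\{1,\frac{n_0}{4H}\Big\}^{q-1}.$$

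*Proof.* If H ≤ n_0, use Theorem 1. Otherwise put p = n_0/(2H), and let Θ be the substitution x_r ↦ 1 − p + p x_r. This operation keeps each request independently with probability p. It respects products and does not increase the norm.

Write each of the q variables in a monomial of T or I as x_r = (Θx_r − (1 − p))/p, and expand. This gives

$$\Delta=p^{-q}\sum_S (p-1)^{q-|S|}\,\Theta\Delta_S .$$

Multiplying by Θζ yields

$$\|(\Theta\zeta)\,\Delta\|\le(2/p)^q\max_S\|\zeta\Delta_S\|. \tag{1}$$

On the left, the noise has been thinned while the conversation is intact.

A batch drawn from Θζ has mean size at most n_0/2. So it has size at most n_0 with probability at least 1/2. Let ζ′ be Θζ conditioned on this event. Since Δ is homogeneous, noise batches of different sizes contribute to different monomials. Therefore

$$\|(\Theta\zeta)\Delta\|\ge\tfrac12\|\zeta'\Delta\|>\frac{1}{2000\,\lambda n_0}$$

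by Theorem 1. Combining this with (1) and p/2 = n_0/(4H) proves the claim. □

### 4.3 Multiple rounds

Because the noise may be correlated, we cannot treat the rounds as independent samples. Instead, we find one test that works against every noise batch and bet on it repeatedly.

**Theorem 3.** *Let 0 < ε ≤ 1 and e^{−k} ≤ δ ≤ ε³/2000. Suppose a protocol in the model of §2 tolerates n requests, has n_0 ≥ 1, and is (ε, δ)-private for k rounds with cover traffic at most N. Then*

$$\frac{\sqrt{k\ln(1/\delta)}}{\varepsilon}\ \le\ 2^{20}\,\lambda N\,\max\Big\{1,\frac{16N}{n_0}\Big\}^{q-1}.$$

*Proof.* Put η = η(4N).

**The test.** Consider a finite zero-sum game. One player picks a batch z of size at most 4N. The other picks a set S and a ±1-valued function f on batches of size at most 4N + q. The payoff is E f(z + T_S) − E f(z + I_S). By Theorem 2, the value is at least η. The minimax theorem gives a distribution on pairs (S, f) whose expected payoff is at least η for *every* such z.

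In each round τ, the adversary draws a fresh pair (S_τ, f_τ). She blocks everything except the positions S_τ and observes a batch X_τ.

**Light rounds.** Call round τ *light* if |Z_τ| ≤ 4N. She can tell this from |X_τ|. The expected fraction of other rounds is at most 1/4, so with probability at least 1/2, at least half the rounds are light.

We condition on this event from now on. It is observable and depends only on the noise, so privacy still holds with parameters (ε, 2δ). Put

$$\beta=(2\delta)^{1/3}\le\varepsilon/10,\qquad \theta=\sqrt{\ln(1/\beta)/k}\le1,\qquad \Lambda=\beta^{-2}.$$

**The bets.** Draw independent uniform signs b_1, …, b_k and give them to the adversary. In world 0, Alice and Bob are always idle. In world 1, they converse, with uniform messages, in exactly the rounds where b_τ = +1.

The adversary starts with wealth 1. In each light round that she enters with wealth at most Λ, she multiplies her wealth by 1 + θ b_τ f_τ(X_τ). Let ν be the number of these bets and Π her final wealth. Then 0 ≤ Π ≤ 2Λ. If Π ≤ Λ, she never stopped betting, so ν ≥ k/2.

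In world 0 the signs are independent of the batches. Hence

$$E_0\Pi=1,\qquad E_0\Pi^2\le(1+\theta^2)^k\le1/\beta .$$

In world 1, condition on the whole noise sequence and on the past. In a light round, b_τ f_τ(X_τ) then has mean at least η/2. Her wealth, divided by 1 + θη/2 for each bet placed, is therefore a submartingale. It follows that

$$1\le E_1\big[\Pi\,(1+\theta\eta/2)^{-\nu}\big]\le(1+\theta\eta/2)^{-k/2}\,E_1\Pi+E_1\big[\Pi\,\mathbf 1_{\Pi>\Lambda}\big]. \tag{2}$$

**Applying privacy.** For fixed signs and messages, the two worlds are adjacent inputs. So every function G of the signs and the view with values in [0, 2Λ] satisfies

$$E_1G\le e^\varepsilon E_0G+2\Lambda\cdot2\delta=e^\varepsilon E_0G+2\beta .$$

In particular,

$$E_1\Pi\le e^\varepsilon+2\beta,\qquad E_1\big[\Pi\,\mathbf 1_{\Pi>\Lambda}\big]\le e\,E_0\Pi^2/\Lambda+2\beta\le5\beta .$$

Substituting into (2) and using β ≤ ε/10 gives

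$$(1+\theta\eta/2)^{k/2}\le\frac{e^\varepsilon+2\beta}{1-5\beta}\le e^{2\varepsilon}.$$

Since ln(1 + x) ≥ x/2 on [0, 1], we get η ≤ 16ε/(kθ). Also ln(1/β) ≥ ¼ ln(1/δ), so η ≤ 32/σ. Substituting the value of η(4N) proves the theorem, because 32 · 32000 < 2^20. □

### 4.4 Summary: Noise needed for conversations

**Corollary 1.** *Take ε and δ as in Theorem 3, with n and k large. Consider protocols in the model of §2 that tolerate n requests and are (ε, δ)-private for k rounds.*

1. *If u, t, ρ = O(1), then N = Ω(min{σ, n}). If also σ = O(n) and δ ≥ e^{−√k}, the optimal cover traffic is Θ(σ).*
2. *If u, t, ρ = n^{o(1)}, then N ≥ min{σ, n} · n^{−o(1)}. If also δ ≥ e^{−√k} and log(k/δ) = n^{o(1)}, some such protocol has N ≤ min{σ, n} · n^{o(1)}.*
3. *If ρ and N/n are at most polylogarithmic in n, and σ ≥ n^{1+c} for a constant c > 0, then q = Ω(log n / log log n).*

*Proof.* Theorem 3 gives N ≥ min{σ/(2^20 λ), n_0/16}. This proves the lower bounds in parts 1 and 2, and Propositions 1 and 2 give the upper bounds. For part 3, we may assume q ≤ log n. Then λ and N/n_0 are at most polylogarithmic, and Theorem 3 gives n^c ≤ (log n)^{O(q)}. □

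The bound also bears on the quadratic dependence on chain length measured in [16]. In a chain of s servers, any of the first s − 1 could be the only honest one, and its noise passes through all later servers. Under the assumptions of part 1, the chain must therefore process Ω(s² min{σ, n}) fake requests per round.

### 4.5 Vuvuzela's combined exchange

In Vuvuzela itself, each partner sends one request that serves as both write and read. The bound extends to any such single-request protocol in which the joint distribution of the two requests is symmetric.

Tag Alice's request as a write and Bob's as a read, and let the last server ignore the tags. This gives a protocol of the form in §2 with q = 2. Write x and y for the write and read variables, and put w = (x + y)/2. Since Δ(x, y) is a symmetric bilinear form,

$$\Delta(x,y)=2\Delta(w,w)-\tfrac12\Delta(x,x)-\tfrac12\Delta(y,y).$$

Given untagged noise ζ of size at most H, use the tagged noise ζ(x)ζ(y)ζ(w), of size at most 3H. By the identity, its leak on the two requests is at most three times the untagged leak. Its leak on a single request is at most the untagged one, because of the factor ζ(x) or ζ(y).

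Theorem 2 thus holds without tags, with η(3H)/3 in place of η(H). The proof of Theorem 3 makes no other use of tags, so only its constants change.

## 5 Discussion and Limitations

**Constants.** The results are asymptotic, and we have not optimized or implemented anything. The constants are too weak to constrain the numerical settings in [16].

**Computational privacy.** The adversary's test need not be efficient. Systems based on computational private information retrieval, such as Pung [2], are outside the model and need no server-generated noise.

**State and interaction.** Clients do not react to earlier rounds, and the honest server only shuffles and adds requests. Detecting lost messages [11], verifying shuffles [10], or making several passes changes the problem.

**Untagged requests.** Apart from §4.5, the last server can tell writes from reads. We have not proved the bound for clients that send several requests of indistinguishable types.

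**Superlinear noise.** For constant q and ρ and σ > n, Theorem 3 gives N = Ω(n^{1−1/q} σ^{1/q}). We do not know whether this is tight.

## 6 Related Work

**Noise for counters.** Meiser and Mohammadi [12] compute tight composition bounds for Vuvuzela's counters. Case et al. [3] and Feldman et al. [6] study how many dummies mask a count, the latter under composition. Steinke and Ullman [15] show that answering k counting queries privately requires error Ω(σ). These results start from a specified statistic. Here the protocol need not expose any recognizable count, and Theorems 1 and 2 derive the leak from correctness and efficiency alone. The random signs in Theorem 3 follow fingerprinting arguments such as [15], and the wealth process is an instance of testing by betting [14].

**Lower bounds for anonymity.** The anonymity trilemma [5] relates bandwidth to latency, and Ando et al. [1] bound the cost of onion routing under active attack. They concern protocols that route packets to recipients. We know of no earlier bound on the growth of cover traffic with k that allows an arbitrary computation at the last server.

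**Retrieval through a shuffler.** Ishai et al. [8] introduced private retrieval over anonymous channels. Ishai, Kelkar, Lee and Ma [7] obtained statistical privacy with inverse-polynomial error and polynomially many clients, and showed limits for a class of linear schemes. In that setting the database is fixed. In messaging it is assembled from anonymous writes, which may themselves be shares correlated with the reads.

**Techniques.** The compression step in Theorem 1 is in the spirit of Katz and Trevisan's bound for locally decodable codes [9]. Inverting random deletion by a signed sum, as in Theorem 2, is standard in lossy population recovery [13].

## 7 Conclusion

In Vuvuzela's one-pass architecture, with stateless clients and statistical privacy, the square-root growth of cover traffic does not depend on the choice of mailboxes. Every linear-cost protocol in our model that tolerates unrelated requests admits a test that a conversation shifts by Ω(1/N), whatever the noise. Coding removes the growth only once the cover traffic is roughly as large as the system's capacity.

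## A Proof of Theorem 1

Suppose that ‖ζΔ‖ ≤ 1/(1000λK). Put L = 100λK and J = ⌈5ρ⌉ ≤ 6ρ. Then

$$tL+J(uL+K)\le606\,\lambda K\,(t+u\rho)\le n. \tag{3}$$

**Two explanations of one batch.** Consider two experiments.

- The *idle* experiment independently draws noise Z⁰ from ζ, the writes W of L idle users, and the reads R of L other idle users. Its batch is X⁰ = Z⁰ + W + R.
- The *talking* experiment independently draws noise Z¹ from ζ, keys κ = (κ_1, …, κ_L), and uniform messages m = (m_1, …, m_L). Its batch is X¹ = Z¹ + Σ_i (A(κ_i, m_i) + B(κ_i)).

The batches have distributions ζI^L and ζT^L. Since

$$\zeta(T^L-I^L)=\zeta\Delta\sum_{i<L}T^iI^{L-1-i},$$

their total variation distance is at most L‖ζΔ‖/2 ≤ 0.05. Couple the experiments so that X⁰ = X¹ with probability at least 0.95.

**The idle reads reveal little about the messages.** Let V = (Z¹, κ), which is independent of m. The reads in X¹ form a list of length at most tL + K that is determined by V.

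If X⁰ = X¹, then R is obtained from this list by deleting at most K entries. Let U name their positions, and put U = ⊥ if X⁰ ≠ X¹. The number of possible values of U is at most

$$1+\big(e(tL+K)/K\big)^K\le(276\,\lambda t)^K.$$

Measuring entropy in bits, we get

$$\mathsf H(U)\le K\big(7.2+\log_2(2t)+\log_2\lambda\big)\le10K\lambda\ell=0.1\,L\ell .$$

Unless U = ⊥, the pair (V, U) determines R. Hence

$$\mathsf H(m\mid\kappa,R)\ge\mathsf H(m\mid V,U,R)\ge\mathsf H(m\mid V,U)-0.05\,L\ell\ge0.85\,L\ell. \tag{4}$$

**Sharing the reads.** Draw R once. Conditionally on R, draw J independent copies of all the other variables in the coupling, indexed by j. Put P_j = Z⁰_j + W_j, and form the batch

$$X^*=R+P_1+\dots+P_J .$$

In the idle experiment, Z⁰ + W is independent of R. Therefore, for each j, the family (P_{j′})_{j′≠j} is independent of R and the whole of copy j together.

Let Y list the last server's replies to the reads in R when the batch is X*. It has at most tLℓ′ ≤ ρLℓ bits.

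**Decoding every copy.** Fix conversation i of copy j, and consider the batch

$$X^*_j=X^1_j+\sum_{j'\ne j}P_{j'} .$$

It consists of that conversation's requests together with a batch independent of its key and message. By (3), the latter batch has size at most n. Definition 1 therefore says that Bob decodes correctly from X*_j with probability at least 0.9.

With probability at least 0.95 we have X⁰_j = X¹_j, and then X*_j = X*. In that case, at most K of the L conversations in copy j use a read that does not occur in R. For each of the others, Bob's replies can be looked up in (R, Y).

Write κ* and m* for all JL keys and messages. We have shown that (κ*, R, Y) yields guesses for the messages with average error probability at most

$$0.1+0.05+K/L\le0.16 .$$

Apply Fano's inequality to each message bit, and use concavity of the binary entropy h. Since h(0.16) < 0.64,

$$\mathsf H(m^*\mid\kappa^*,R,Y)\le0.64\,JL\ell .$$

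On the other hand, the copies are independent given R, so (4) gives

$$\mathsf H(m^*\mid\kappa^*,R)\ge0.85\,JL\ell .$$

These two entropies differ by at most the length of Y. Thus 0.21J ≤ ρ, which contradicts J ≥ 5ρ. □

## B Proof of Proposition 2

A fixed batch of n requests writes to at most a tenth of the addresses, and reads do not affect P. So the protocol tolerates n requests.

Let M = |𝔽|^v, which is at least n. Suppose the adversary lets through the positions S of a read list aimed at address a. Let c_r count the copies of read r in the noise and this list together.

Adding one copy of r multiplies the Poisson probability of the counts by c_r/t. Reads at different positions are distinct. So, relative to pure noise, the counts have density

$$D_a=E_\gamma\prod_{j\in S}\big(1+\varphi_{(j,\gamma(\alpha_j))}\big),\qquad\varphi_r=c_r/t-1 .$$

Under pure noise, the φ_r are independent with mean 0 and variance 1/t. Expanding the product therefore gives orthogonal terms, whose coefficients are the probabilities that the curve passes through specified points.

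Any d of the points γ(α_j) are uniform and independent. Hence the terms of degree at most d do not depend on a, and every higher coefficient is at most M^{−d}. The coefficients for each fixed set of positions sum to 1. For any two addresses a and a′, it follows that

$$E(D_a-D_{a'})^2\le2M^{-d}\sum_{i>d}\binom ti t^{-i}\le2M^{-d}.$$

By Cauchy–Schwarz, changing the target of one read list changes the view by at most M^{−d/2} in total variation, even if all other clients' requests are revealed.

Now redirect the pair's 2k read lists, one at a time, to a fixed address. Their writes are uniform whether or not they converse, so adjacent inputs then give identical views. The original views are thus within 4k n^{−d/2} ≤ δ of each other if d = ⌈2 log(4k/δ)/log n⌉.

Finally, d = n^{o(1)} by assumption. Take v = ⌈√(log n / log(d log n))⌉, so that v → ∞ and v log(4dv) = o(log n). Then

$$t\le2dv(10n)^{1/v}=n^{o(1)},\qquad M\le(4dv)^v\cdot10n=n^{1+o(1)}.$$

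The cover traffic is t²M = n^{1+o(1)}, and ρ ≤ t(1 + log₂|𝔽|) = n^{o(1)}. □
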